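\documentclass[12pt]{article}
\usepackage[a4paper, total={6.6in, 9in}]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\R{{\mathbb R}}
\def\D{\Delta}
\def\f{\varphi}
\def\g{\gamma}
\def\lam{\lambda}
\def\p{\partial}

\title{Causal maps of sub-Lorentzian structures\\ on rank 2 distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Time-oriented sub-Lorentzian structures on smooth bracket-generating distributions of rank 2 in dimension $n\geq 3$ are considered. A homeomorphism that carries causal curves onto causal curves is proved to be a smooth conformal diffeomorphism, except possibly along light rays contained in the Martinet set of one of the two distributions. The exception does occur, but not when both distributions are of Martinet type. For strongly causal structures the same holds for every bijection that preserves attainable sets, and every bijection that preserves the distance is a smooth isometry. The causal automorphisms of the two flat Martinet structures studied by Sachkov are found.
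\end{abstract}

\tableofcontents

\section{Introduction}

A sub-Lorentzian structure on a manifold $M$ consists of a distribution $\D\subset TM$ and a Lorentzian metric $g$ on it. Once a time orientation is chosen, it produces two objects: the attainable sets $J^+(q)$ and the distance $d$. Their study goes back to M.~Grochowski \cite{groch}. They are known explicitly for the basic models of rank 2, namely the Heisenberg group \cite{groch,heis} and two flat structures on the Martinet distribution \cite{sachkov}. This work deals with the inverse question: do the attainable sets, or the distance, determine the structure?

In Lorentzian geometry the answer is classical. In dimension at least 3, the causal order of a strongly causal spacetime determines its topology, its smooth structure and the conformal class of its metric. This is the theorem of Hawking, King, McCarthy and Malament \cite{HKM,malament}; the case of Minkowski space is due to Alexandrov and Zeeman \cite{alex,zeeman}. In dimension 2 the theorem fails, since each null coordinate of the Minkowski plane can be changed by an arbitrary increasing homeomorphism.

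For distributions of rank 2 the classical proof meets two obstacles. First, the future cone is that of the Minkowski plane, with only two lightlike directions. Second, light rays can no longer be recognized as the causal curves that are locally the only ones joining their endpoints. In the first problem of Yu.~Sachkov \cite{sachkov} a timelike line has this property, and so do curves that are first timelike and then lightlike; these fill an open part of the boundary of the attainable set.

We show that the theorem nevertheless holds in rank 2, with one exception. Let $\D$ be any smooth bracket-generating distribution of rank 2 in dimension $n \geq 3$. Let $\Pi$ be its Martinet set, where $[\D,\D]\subset\D$, and let $\Lambda$ be the union of the light rays that never leave $\Pi$. For two such structures, the second one marked by primes, we prove the following.
\begin{itemize}
\item A homeomorphism $\f:M\to M'$ that carries causal curves onto causal curves is a smooth conformal diffeomorphism outside $\Lambda\cup\f^{-1}(\Lambda')$, a closed set of measure zero (Theorem~\ref{th:main}). On this set smoothness can fail, in every dimension (Example~\ref{ex}).
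\item If both distributions are of Martinet type, then $\f$ is a diffeomorphism everywhere, whatever the metrics (Theorem~\ref{th:mart}).
\item If the structures are strongly causal, then these statements apply to every bijection preserving attainable sets (Theorem~\ref{th:order}). Moreover, a bijection preserving the distance is then a smooth isometry, with no condition on $\Lambda$ and $\Lambda'$ (Theorem~\ref{th:dist}).
\end{itemize}

Let us mention the closest earlier work. Markina and Wojtowytsch \cite{MW} compared the topologies defined by sub-Lorentzian causal relations, and we use a version of their opened causal relation. Grochowski and Warhurst \cite{GW} studied transformations of contact sub-Lorentzian 3-manifolds that are assumed to be smooth. Smoothness of sub-Riemannian isometries is proved in \cite{CLD} for equiregular structures and in \cite{YZZ} in general. Baratchart and Pomet \cite{BP} showed that topological linearizability of a control system implies smooth linearizability at generic points. The source of regularity in our proof is the topological rigidity of webs discovered by Dufour \cite{dufour,DJ}. Our main tasks are to show that $\f$ respects lightlike directions, to build a web out of only two such directions, and to carry smoothness across the singularities of $\D$.

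The paper is organized as follows. Section~\ref{sec:SL} fixes notation and collects the required facts of geometric control theory. In Section~\ref{sec:P1} we recover the structure from its causal curves. In Section~\ref{sec:P2} we recover it from attainable sets and from the distance, and apply the results to the flat Martinet structures. Section~\ref{sec:concl} contains concluding remarks.

\section{Sub-Lorentzian geometry}\label{sec:SL}

Smooth means $C^\infty$. By a \emph{structure} we mean a connected smooth manifold $M$ of dimension $n\geq3$, a smooth bracket-generating distribution $\D\subset TM$ of rank 2, a smooth Lorentzian metric $g$ on $\D$, and a time orientation. Locally $\D$ is spanned by two future directed lightlike vector fields $X$, $Y$, and the future cone is $\{aX+bY \mid a,b\geq0\}$.

A \emph{causal curve} is a locally Lipschitzian curve whose velocity is a.e.\ a nonzero vector of the future cone, or an increasing continuous reparametrization of such a curve. We write $p\leq q$ if $p=q$ or there is a causal curve from $p$ to $q$. The attainable set of $p$ is $J^+(p)=\{q\mid p\leq q\}$. The distance $d(p,q)\in[0,+\infty]$ is the supremum of the lengths $\int|g(\dot\g,\dot\g)|^{1/2}dt$ of causal curves from $p$ to $q$; it is zero if there are no such curves.

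Integral curves of $X$ and $Y$ are called \emph{$X$-lines} and \emph{$Y$-lines}. A \emph{light ray} is an inextendible smooth lightlike curve; locally it is an $X$-line or a $Y$-line. Put
$$
\Pi=\{q\in M\mid [X,Y](q)\in\D_q\},\qquad \Lambda=\text{the union of all light rays contained in }\Pi .
$$
The \emph{Martinet set} $\Pi$ is closed. So is $\Lambda$, by continuous dependence of light rays on initial data.

Near any point there is a smooth function $\tau$ with $X\tau,Y\tau>0$, and the frame can be rescaled so that $X\tau=Y\tau=1$. Causal curves parametrized by $\tau$ are then the trajectories of the system
\begin{equation}\label{sys}
\dot q=aX+(1-a)Y,\qquad a\in[0,1].
\end{equation}
We use four standard facts, see \cite{AS}.
\begin{itemize}
\item[(A)] (Filippov.) A uniform limit of trajectories of \eqref{sys} is a trajectory.
\item[(B)] The flow of a fixed control consists of smooth local diffeomorphisms. Hence if $p\leq q$, there is a diffeomorphism $P$ between neighbourhoods of $p$ and $q$ with $P(p)=q$ and $x\leq P(x)$ for all $x$.
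\item[(C)] (Pontryagin maximum principle.) Let $\g:[t_0,t_1]\to U$ be a trajectory of \eqref{sys} in an open set $U$. Suppose $\g(t_1)$ is not interior to the set attainable from $\g(t_0)$ inside $U$ in arbitrary time. Then there is a Lipschitzian curve $0\neq\lam_t\in T^*_{\g(t)}M$ such that the functions $h_Z(t)=\langle\lam_t,Z\rangle$, where $Z$ is any smooth vector field, satisfy a.e.
$$
\dot h_Z=a\,h_{[X,Z]}+(1-a)h_{[Y,Z]},\qquad h_X,\,h_Y\leq0,\qquad a\,h_X+(1-a)h_Y=0 .
$$
\item[(D)] (Rashevskii--Chow.) Any two points of a connected open set are joined inside it by finitely many arcs of light rays, traversed in either direction.
\end{itemize}
We also use repeatedly that a smooth injective map between $n$-manifolds has rank $n$ on a dense open set. This follows from the constant rank theorem.

The next lemma is Krener's argument \cite{krener}.

\begin{lemma}\label{lem:chain}
Let vector fields $Z_1,Z_2$ on an $m$-manifold be bracket-generating, and let $Z_1(p)\neq0$. Put $Z_{j+2}=Z_j$. Then the map
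$$
E_j(t_1,\dots,t_j)=e^{t_jZ_j}\circ\dots\circ e^{t_1Z_1}(p)
$$
has rank $\min(j,m)$ on a dense open subset of its domain.
\end{lemma}
\begin{proof}
For $j=1$ this is clear. The rank of $E_{j+1}$ at $(t,s)$ is the dimension of $\operatorname{Im}d_tE_j+\R Z_{j+1}(E_j(t))$, so only the case $j<m$ needs an argument. Near a point of rank $j$ the map $E_j$ parametrizes a $j$-dimensional submanifold tangent to $Z_j$. The field $Z_{j+1}$ is not tangent to any open part of it, since otherwise all brackets would be tangent too.
\end{proof}

\begin{lemma}\label{lem:null}
The set $\Pi$ has measure zero.
\end{lemma}
\begin{proof}
Locally $[X,Y]=\alpha X+\beta Y+W$, where $W$ takes values in a fixed complement of $\D$, and $\Pi=\{W=0\}$. At a density point of $\Pi$ the field $W$ vanishes to infinite order. By induction, every bracket of $X$ and $Y$ is then a section of $\D$ plus a field vanishing to infinite order at this point. This is impossible, because $\D$ is bracket-generating and $n\geq3$. So $\Pi$ has no density points.
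\end{proof}

\section{The first problem}\label{sec:P1}

\subsection{Problem statement}

Consider two structures on manifolds $M$ and $M'$. A homeomorphism $\f:M\to M'$ is called \emph{causal} if both $\f$ and $\f^{-1}$ map causal curves to causal curves. Throughout this section $\f$ is such a map, and $\Omega\subset M$ is the open set of points near which $\f$ is a smooth diffeomorphism. On $\Omega$ the differential of $\f$ maps the future cone onto the future cone. Hence $\f$ is \emph{conformal} there: $\f_*\D=\D'$ and $\f^*g'=\rho^2g$ with $\rho>0$.

The first problem is to find $\Omega$. It can be smaller than $M$.

\begin{example}\label{ex}
For $k\geq1$ let $M_k$ be the space $\R^n$ with coordinates $(x,y,z_1,\dots,z_{n-2})$ and
$$
X=\p_x,\qquad Y=\p_y+x^k\p_{z_1}+z_1\p_{z_2}+\dots+z_{n-3}\p_{z_{n-2}} .
$$
For $n=3$, $M_1$ is the Heisenberg group. A continuous injective curve in $M_k$ is causal if and only if $x$ and $y$ are nondecreasing along it and $dz_1=x^kdy$, $dz_{i+1}=z_i\,dy$ in the sense of Stieltjes; to see this, parametrize the curve by $x+y$. Therefore
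$$
\f:M_1\to M_3,\qquad (x,y,z)\mapsto(x^{1/3},y,z),
$$
is a causal homeomorphism. It is not differentiable on the hyperplane $\{x=0\}$. In the target this hyperplane is the Martinet set, and it is filled with light rays.
\end{example}

\subsection{Extremal trajectories}

Call a continuous function $v$ on an open set \emph{monotone} if it is nondecreasing along causal curves and is not constant on any nonempty open subset. A smooth function $\theta$ \emph{touches} $v$ at $q$ if $v-\theta$ has a local extremum at $q$.

\begin{lemma}\label{lem:touch}
Let $v$ be monotone.
\begin{itemize}
\item[$(1)$] If $\theta$ touches $v$ at $q$, then $X\theta(q)\geq0$ and $Y\theta(q)\geq0$. If, in addition, $v$ is constant on a curve that has a velocity at $q$, then $d_q\theta$ annihilates this velocity.
\item[$(2)$] The points $q$ at which $v$ is touched by some $\theta$ with $d_q\theta|_{\D}\neq0$ are dense.
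\end{itemize}
\end{lemma}
\begin{proof}
(1) At a minimum of $v-\theta$ we have $\theta(e^{-sX}q)-\theta(q)\leq v(e^{-sX}q)-v(q)\leq0$ for small $s>0$. At a maximum the opposite inequalities hold with $e^{sX}q$. The same applies to $Y$. On a curve where $v$ is constant, $\theta$ has a local extremum at $q$.

(2) By (D), every nonempty open set contains a short $X$-line or $Y$-line on which $v$ is not constant. Let it be an $X$-line. Take coordinates $(t,w)$ around it with $X=\p_t$, and $t_0<t_1<t_2$ with $v(t_1,0)<v(t_2,0)$. Choose a smooth function $\chi(t)$ with positive derivative such that
$$
\chi(t_1)-\chi(t_0)>v(t_1,0)-v(t_0,0),\qquad \chi(t_2)-\chi(t_1)<v(t_2,0)-v(t_1,0),
$$
and put $\theta=\chi(t)-K|w|^2$. For large $K$ the minimum of $v-\theta$ over $[t_0,t_2]\times\{|w|\leq\delta\}$ is attained at an interior point, and $X\theta>0$ there.
\end{proof}

The second half of the following proof is an argument from \cite{agr}.

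\begin{lemma}\label{lem:arc}
If a monotone function $v$ is constant on a trajectory $\g:[t_0,t_1]\to M$ of \eqref{sys}, then $\dot\g$ is Lipschitzian on some subinterval.
\end{lemma}
\begin{proof}
We work inside the domain of $v$. Suppose $\g(t_1)$ is interior to the set attainable from $\g(t_0)$. Lemma~\ref{lem:chain} with small negative times gives an open set of points that are attainable from $\g(t_0)$ and from which $\g(t_1)$ is attainable. Then $v$ is constant on this set, a contradiction. So (C) applies.

If $h_Y\neq0$ at some instant, then $a=1$ a.e.\ near it. Likewise $h_X\neq0$ gives $a=0$. There remains the case $h_X\equiv h_Y\equiv0$. Since $\lam_t\neq0$, there is an iterated bracket $Z$ of $X$ and $Y$, of length at least one, such that $h_Z\equiv0$ but $A=h_{[X,Z]}$ and $B=h_{[Y,Z]}$ do not both vanish identically. Take a compact subinterval on which $(A,B)\neq(0,0)$. There $aA+(1-a)B=0$ a.e., so $AB\leq0$ and $|B-A|=|A|+|B|>0$. Thus $a=B/(B-A)$ is Lipschitzian.
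\end{proof}

We apply these lemmas to the preimages of $X'$-lines. Let $q\in M$. Take a small flow box of $X'$ around $\f(q)$ and first integrals $v'=(v'_1,\dots,v'_{n-1})$ of $X'$ that are coordinates on its base. After a linear change we may assume that $Y'v_i'>0$ for all $i$. Then the functions $v_i=v_i'\circ\f$ are monotone, and the level sets of $v=(v_1,\dots,v_{n-1})$ are causal curves. So the continuous map $(v,\tau)$ is injective. By invariance of domain it identifies a neighbourhood $U$ of $q$ with the product $\mathcal B\times I$ of an open ball and an interval. Thus $U$ is filled with trajectories of \eqref{sys},
\begin{equation}\label{leaves}
\g_\ell:I\to U,\qquad v(\g_\ell(t))=\ell\in\mathcal B,
\end{equation}
which depend continuously on $\ell$. They are the preimages of $X'$-lines.

We say that $\f$ is \emph{adapted} on an open set if, after interchanging $X$ and $Y$ if necessary, it maps $X$-lines onto $X'$-lines and $Y$-lines onto $Y'$-lines there.

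\begin{proposition}\label{prop:adapted}
Every nonempty open subset of $M$ contains a nonempty open set on which $\f$ is adapted.
\end{proposition}
\begin{proof}
Construct the family \eqref{leaves} inside the given set. For an integer $N$ and an interval $J\subset I$ with rational ends, consider the set of $\ell$ for which $\dot\g_\ell$ is $N$-Lipschitzian on $J$, in a fixed chart. These sets are closed by the Arzel\`a--Ascoli theorem, and they cover $\mathcal B$ by Lemma~\ref{lem:arc}. By Baire's theorem one of them has interior points. So we may shrink $\mathcal B\times I$ and assume that all $\dot\g_\ell$ are $N$-Lipschitzian.

Then $\g_\ell$ depends continuously on $\ell$ in the $C^1$ topology. Hence the velocities form a continuous vector field $aX+(1-a)Y$ on $U$, with $a:U\to[0,1]$. Apply Lemma~\ref{lem:touch} to $v_1$. At a dense set of points we get
$$
a\,X\theta+(1-a)Y\theta=0,\qquad X\theta,\,Y\theta\geq0,\qquad (X\theta,Y\theta)\neq(0,0),
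$$
so that $a\in\{0,1\}$. By continuity $a\equiv0$ or $a\equiv1$.

Now repeat the argument inside $U$ for $Y'$. The preimages of $X'$-lines and of $Y'$-lines cannot be the same family, since $\f$ is a bijection.
\end{proof}

\subsection{Smoothness on a dense set}

In this subsection we work in an open set $U$ on which $\f$ is adapted. Only the line fields matter here, so $X$ and $Y$ may be multiplied by nonvanishing functions.

Call a smooth function $u$ on an open subset of $U$ \emph{matched} if
$$
u'\circ\f=f\circ u
$$
for some smooth function $u'$ and some continuous strictly monotone function $f$ on an interval.

New matched functions are obtained by sliding along lines. Let $u$ and $w$ be matched, let $Z\in\{X,Y\}$, and let $Zu=1$. The function $u'$ is strictly monotone along $Z'$-lines, so $Z'u'\neq0$ on a dense open set. Near a point $q$ with $Z'u'(\f(q))\neq0$, and for $c$ close to $u(q)$, put
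$$
w_c(r)=w\bigl(e^{(c-u(r))Z}r\bigr).
$$
This is the value of $w$ at the point where the $Z$-line through $r$ meets $\{u=c\}$. The function $w_c$ is matched: its partner is obtained in the same way from $w'$, $Z'$ and the hypersurface $\{u'=f(c)\}$. At points where $u=c$ we have
\begin{equation}\label{slide}
dw_c=dw-(Zw)\,du,\qquad \p_c(dw_c)=d(Zw)-(Z^2w)\,du .
\end{equation}

\begin{lemma}\label{lem:coord}
Some nonempty open subset of $U$ has a coordinate system consisting of matched functions.
\end{lemma}
\begin{proof}
Let $m\geq0$ be the largest number of matched functions with independent differentials at some point of $U$. Let $u=(u_1,\dots,u_m)$ be such functions on an open set $O$, and put $K=\ker du$. By maximality, the differential of any matched function on an open part of $O$ annihilates $K$. Suppose that $m<n$.

a) Let $m\geq1$. We show that $X$ and $Y$ can be projected to $\R^m$. Shrink $O$ so that the fibres of $u$ are connected and each $Z\in\{X,Y\}$ satisfies one of two conditions: either $Z$ is tangent to $K$, or, for some $i$ and after rescaling, $Zu_i=1$ and $Z'u_i'\neq0$. In the second case slide $u_j$ along $Z$ onto $\{u_i=c\}$. The differentials of the resulting functions annihilate $K$ for all $c$. By the second formula in \eqref{slide}, so does $d(Zu_j)$. Hence $X$ and $Y$ project under $u$ to vector fields $\bar X,\bar Y$ on $u(O)$. These are bracket-generating, so $X$ and $Y$ are not both tangent to $K$. We may therefore assume that $\bar Y$ has no zeros.

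b) Fix $p\in O$ and consider, for small $t$, the map $E=E_n$ of Lemma~\ref{lem:chain} with $Z_1=X$, $Z_2=Y$. It has rank $n$ on a dense open set. If $m\geq1$, fix $t_1$ and apply Lemma~\ref{lem:chain} to $\bar Y,\bar X$. Since $n-1\geq m$, the map
\begin{equation}\label{partial}
(t_2,\dots,t_n)\mapsto u(E(t))
\end{equation}
has rank $m$ on a dense open set. So there is a nonempty open set $T$ of parameters on which $E$ is a diffeomorphism and \eqref{partial} has rank $m$. For $m=0$ the last condition is void.

Let $E'$ be the analogous map for $\f(p)$, $X'$, $Y'$. As $\f$ is adapted,
$$
\f\circ E=E'\circ\Phi,\qquad \Phi(t)=\bigl(\Phi_1(t_1),\Phi_2(t_1,t_2),\dots,\Phi_n(t_1,\dots,t_n)\bigr),
$$
where $\Phi_j$ is continuous and strictly monotone in $t_j$. Thus $\Phi$ is a homeomorphism onto an open set, and $E'$ is injective on $\Phi(T)$. After shrinking $T$, the map $E'$ is a diffeomorphism there.

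Consequently $t_1\circ E^{-1}$ is a matched function, with $f=\Phi_1$. By \eqref{partial}, $du$ has rank $m$ on its level sets. So its differential is independent of $du_1,\dots,du_m$, contrary to the choice of $m$.
\end{proof}

Let $u_1,\dots,u_n$ be matched coordinates. The map $(u_1',\dots,u_n')$ is injective, so it is a coordinate system on a smaller set. On a coordinate box we now have
\begin{equation}\label{product}
\f(u_1,\dots,u_n)=\bigl(f_1(u_1),\dots,f_n(u_n)\bigr).
\end{equation}
The next lemma is a form of the rigidity of webs \cite{dufour,DJ}. We prove it by averaging, a classical device in the theory of functional equations.

\begin{lemma}\label{lem:web}
Suppose a matched function $w$ has $\p_iw\neq0$ and $\p_jw\neq0$, $i\neq j$, at some point of the box. Then $f_i(u_i)$ is smooth on a smaller box.
\end{lemma}
\begin{proof}
We have $f(w(u))=w'(f_1(u_1),\dots,f_n(u_n))$. Near the given point the left-hand side is strictly monotone in $u_i$. So there is a smaller box such that $\p_jw\neq0$ on it and $\p_iw'\neq0$ on its image. Freeze all variables except $u_i,u_j$ and integrate against a smooth bump function $\chi\geq0$:
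$$
\int f\bigl(w(u_i,u_j)\bigr)\chi(u_j)\,du_j=\Psi(f_i(u_i)),\qquad \Psi(y)=\int w'\bigl(y,f_j(u_j)\bigr)\chi(u_j)\,du_j .
$$
The substitution $s=w(u_i,u_j)$ turns the left-hand side into $\int f(s)\kappa(u_i,s)\,ds$, where $\kappa$ is smooth and compactly supported in $s$. So it is smooth in $u_i$. The function $\Psi$ is smooth with nonvanishing derivative. Hence $f_i$ is smooth.
\end{proof}

\begin{proposition}\label{prop:dense}
The set $\Omega$ is dense in $M$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:adapted} and Lemma~\ref{lem:coord}, every nonempty open set contains a box where \eqref{product} holds. Shrink it so that each component $Zu_j$, $Z\in\{X,Y\}$, vanishes either identically or nowhere, and so that in the second case $Z'u_j'$ also vanishes nowhere.

Fix $i$. We look for a function $w$ as in Lemma~\ref{lem:web}. If for some $Z\in\{X,Y\}$ and $j\neq i$ both $Zu_i$ and $Zu_j$ are nonzero, slide $u_j$ along $Z$ onto $\{u_i=c\}$. By the first formula in \eqref{slide}, the result is as required.

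Suppose there are no such $Z$ and $j$. Since $u_i$ is not a common first integral of $X$ and $Y$, we may assume that $X=\p_i$. As $Y$ is independent of $X$, we can normalize $Yu_j=1$ for some $j\neq i$, and then $Yu_i=0$. Since $n\geq3$, the bracket
$$
[X,Y]=\sum_{l\neq i,j}\p_i(Yu_l)\,\p_l
$$
does not vanish identically. Choose $l$ and a point $r$ with $\p_i(Yu_l)(r)\neq0$, and slide $w=u_l$ along $Y$ onto $\{u_j=c\}$. For $c=u_j(r)$, formulas \eqref{slide} give at the point $r$
$$
\p_lw_c=1,\qquad \p_iw_c=0,\qquad \p_c\p_iw_c=\p_i(Yu_l)\neq0 .
$$
So for $c$ close to $u_j(r)$ and different from it, both $\p_iw_c(r)$ and $\p_lw_c(r)$ are nonzero.

Treating $i=1,\dots,n$ in turn, we arrive at a box on which $\f$ is smooth. Being injective, $\f$ has rank $n$ somewhere in this box.
\end{proof}

\subsection{Light rays}

\begin{proposition}\label{prop:rays}
The map $\f$ is adapted near every point. Thus it maps light rays onto light rays.
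\end{proposition}
\begin{proof}
Construct the family \eqref{leaves} around the given point. First consider a curve $\g=\g_\ell$ with $\g(t_0)\in\Omega$ for some $t_0$. Near $\g(t_0)$ the functions $v_1,\dots,v_{n-1}$ are smooth and have independent differentials. Let $a(\cdot)$ be the control of $\g$, and let $P_t$ be its flow from time $t_0$ to time $t$. Then $v_i\circ P_t\geq v_i$ for $t\geq t_0$ and $v_i\circ P_t\leq v_i$ for $t\leq t_0$, with equality at $\g(t_0)$. Therefore the smooth function $v_i\circ P_t^{-1}$ touches $v_i$ at $\g(t)$. Denote by $\lam^i_t$ its differential at this point. The covectors $\lam_t^1,\dots,\lam_t^{n-1}$ are independent and continuous in $t$. By Lemma~\ref{lem:touch},
$$
\langle\lam^i_t,X\rangle\geq0,\qquad\langle\lam^i_t,Y\rangle\geq0,\qquad a\langle\lam^i_t,X\rangle+(1-a)\langle\lam^i_t,Y\rangle=0\quad\text{a.e.}
$$
The annihilator of $\D$ has dimension only $n-2$. So at each instant some $\lam^i_t$ is positive on $X$ or on $Y$. Near this instant $a=0$ a.e.\ or $a=1$ a.e., respectively. Since $I$ is connected, $\g$ is an $X$-line or a $Y$-line.

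The set of $\ell$ for which $\g_\ell$ is an $X$-line and the set for which it is a $Y$-line are closed and disjoint. By Proposition~\ref{prop:dense} their union is dense in the ball $\mathcal B$. Hence one of them is all of $\mathcal B$. The same argument applies to the preimages of $Y'$-lines.
\end{proof}

\subsection{Smoothness along light rays}

Let $q\in M$, and label the frames so that $\f$ maps $X$-lines onto $X'$-lines near $q$. We say that $\f$ is \emph{smooth across the $X$-line} at $q$ if the functions $v_i=v'_i\circ\f$ are smooth near $q$. This does not depend on the choice of the first integrals $v_i'$. The definition for $Y$ is the same. We note two properties.
\begin{itemize}
\item[(i)] If $\f$ is smooth across a light ray at one point, then it is so at all points of this ray. Indeed, the $v_i$ are constant on $X$-lines, so in a flow box of $X$ the property holds either at all points of a line or at none.
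\item[(ii)] The map $\f$ is smooth near $q$ if and only if it is smooth across both lines at $q$. Indeed, a coordinate system can be chosen among the first integrals of $X'$ and of $Y'$.
\end{itemize}

Introduce the slopes $s_i'=Y'v_i'/Y'v_1'$. If $\f$ is smooth across the $X$-line at $q$, then near $q$
\begin{equation}\label{slope}
Yv_i=(s_i'\circ\f)\,Yv_1,\qquad i=1,\dots,n-1 .
\end{equation}
This is clear on $\Omega$, where $\f_*Y$ is a multiple of $Y'$, and it extends by continuity.

\begin{lemma}\label{lem:one}
If $\f$ is smooth across one of the two lines at $q$, and $\f(q)\notin\Pi'$, then $\f$ is smooth near $q$.
\end{lemma}
\begin{proof}
Let it be the $X$-line. Normalize $Y'v_1'=1$. Then $[X',Y']v_i'=X's_i'$. Since $[X',Y']$ is not a multiple of $X'$ at $\f(q)$, we have $X's_i'\neq0$ there for some $i$. So $(v_1',\dots,v_{n-1}',s_i')$ is a coordinate system near $\f(q)$.

The smooth function $v_1$ is strictly increasing along the $Y$-line through $q$. So this line contains points $r$ arbitrarily close to $q$ with $Yv_1(r)>0$. By \eqref{slope}, $s_i'\circ\f$ is smooth near such a point $r$, and hence so is $\f$. By (i), $\f$ is smooth across the $Y$-line at $q$. Now use (ii).
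\end{proof}

\begin{theorem}\label{th:main}
Let $\f:M\to M'$ be a causal homeomorphism between two structures (of rank $2$, bracket-generating, $n\geq3$). Then:
\begin{itemize}
\item[$(1)$] $\f$ maps light rays onto light rays;
\item[$(2)$] $\f$ is smooth on $M\setminus\f^{-1}(\Lambda')$;
\item[$(3)$] $\f$ is a smooth conformal diffeomorphism of $M\setminus S$ onto $M'\setminus\f(S)$, where $S=\Lambda\cup\f^{-1}(\Lambda')$. The sets $S$ and $\f(S)$ are closed and have measure zero.
\end{itemize}
In particular, if neither $\Pi$ nor $\Pi'$ contains a whole light ray, then $\f$ is a smooth conformal diffeomorphism of $M$ onto $M'$. This is the case for all equiregular distributions.
\end{theorem}
\begin{proof}
(1) This is Proposition~\ref{prop:rays}.

(2) Let $W=M\setminus\f^{-1}(\Pi')$. If $\f$ is smooth near one point of a light ray, then by (i) and Lemma~\ref{lem:one} it is smooth near every point of this ray that lies in $W$. Each component of the open set $W$ meets $\Omega$. By (D), $\f$ is smooth on $W$.

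Now let $\f(q)\notin\Lambda'$. Both light rays through $\f(q)$ leave $\Pi'$, so both light rays through $q$ meet $W$. By (i) and (ii), $\f$ is smooth near $q$.

(3) The first statement follows from item (2) for $\f$ and $\f^{-1}$. By Lemma~\ref{lem:null}, $\Lambda$ and $\Lambda'$ have measure zero. Further, $\f(S)=\Lambda'\cup\f(\Lambda\setminus\f^{-1}(\Lambda'))$, and the last set is a smooth image of a set of measure zero. The set $S$ is treated symmetrically.

Finally, for an equiregular distribution $\Pi$ is either $M$ or empty, so it is empty by Lemma~\ref{lem:null}.
\end{proof}

In Example~\ref{ex} the map $\f$ fails to be differentiable exactly on $\f^{-1}(\Lambda')$. So the exceptional set in item (2) cannot be reduced in general.

Theorem~\ref{th:main} can be read as a statement on topological equivalence of control systems
\begin{equation}\label{affine}
\dot q=F_0(q)+uF_1(q),\qquad |u|\leq1,
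\end{equation}
where $F_0,F_1$ are smooth, pointwise independent and bracket-generating, and $n\geq3$. Up to a change of time, their trajectories are the causal curves for $X=F_0+F_1$, $Y=F_0-F_1$. If time is preserved, the exceptional set disappears.

\begin{corollary}
A homeomorphism that carries the trajectories of one such system onto the trajectories of another, preserving time, is a smooth diffeomorphism.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:main}\,(1), near any point $q$ the map $\f$ conjugates the flows of $X,Y$ to those of $X',Y'$, suitably labelled. Take the map $E_n$ of Lemma~\ref{lem:chain} starting at $q$, and a small $\bar t$ at which it has rank $n$. Then $t\mapsto e^{-\bar t_1Z_1}\circ\dots\circ e^{-\bar t_nZ_n}(E_n(t))$ is a parametrization of a neighbourhood of $q$. Its composition with $\f$ is the analogous smooth map for $X',Y'$. So $\f$ is smooth, and the same holds for $\f^{-1}$.
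\end{proof}

We record one more consequence of \eqref{slope}.

\begin{lemma}\label{lem:two}
Let $\f$ and $\f^{-1}$ be smooth across the $X$-line at $q$ and the $X'$-line at $\f(q)$, respectively. Then near $q$ the first integrals $v_i=v_i'\circ\f$ of $X$ have independent differentials, $Yv_1>0$, and $Yv_i/Yv_1=s_i'\circ\f$.
\end{lemma}
\begin{proof}
The map induced by $\f$ between the bases of flow boxes is smooth together with its inverse. This gives the independence. We have $Yv_1\geq0$. If $Yv_1=0$ at some point, then \eqref{slope} gives $Yv_i=0$ for all $i$. So $Y$ is parallel to $X$ there, which is false.
\end{proof}

\subsection{Martinet distributions}

We say that $\D$ is \emph{of Martinet type} if $n=3$ and the growth vector at each point is $(2,3)$ or $(2,2,3)$. For such distributions $\Lambda$ can be nonempty, as the structure $M_2$ of Example~\ref{ex} shows.

\begin{theorem}\label{th:mart}
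If $\D$ and $\D'$ are both of Martinet type, then every causal homeomorphism $\f:M\to M'$ is a smooth conformal diffeomorphism.
\end{theorem}
\begin{proof}
Choose local volume forms so that $\f$ preserves orientation, and put $\mu=\det(X,Y,[X,Y])$. Then $\Pi=\{\mu=0\}$, and the condition on the growth vector says that $(X\mu,Y\mu)\neq(0,0)$ on $\Pi$. So $\Pi$ is exactly the set of points near which $\mu$ takes both signs. On $\Omega$ we have $\f_*X=aX'$ and $\f_*Y=bY'$ with $a,b>0$, whence $a^2b^2\,\mu'\circ\f=\mu\det d\f$. Thus $\mu$ and $\mu'\circ\f$ have the same sign on a dense set. It follows that $\f(\Pi)=\Pi'$, and therefore $\f(\Lambda)=\Lambda'$.

By Theorem~\ref{th:main} it remains to consider a point $q\in\Lambda$. Let the $Y$-line through $q$ lie in $\Pi$. Then $Y\mu(q)=0$ and $Y'\mu'(\f(q))=0$, so $X\mu(q)\neq0$ and $X'\mu'(\f(q))\neq0$. The $X$-line through $q$ leaves $\Pi$ and thus meets $\Omega$. So Lemma~\ref{lem:two} applies, and the slopes $s=Yv_2/Yv_1$ and $s'=s_2'$ satisfy $s=s'\circ\f$.

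The function $Xs$ is a nonvanishing multiple of $\mu$, so $Xs(q)=0$ and $X^2s(q)\neq0$. The same holds for $s'$. By the Morse lemma with parameters there are coordinates $(x,v)$ and $(x',v')$ such that $Xx>0$, $X'x'>0$ and
$$
s=\sigma(v)\pm x^2,\qquad s'=\sigma'(v')\pm x'^2,\qquad \Pi=\{x=0\},\qquad\Pi'=\{x'=0\}.
$$
Since $\f(\Pi)=\Pi'$, the functions $\sigma$ and $\sigma'$ coincide. Hence $|x'\circ\f|=|x|$. As $\f$ preserves the direction of $X$-lines, $x'\circ\f=x$. So $\f$ is the identity map in these coordinates.
\end{proof}

\section{The second problem}\label{sec:P2}

\subsection{Problem statement}

Now $\f:M\to M'$ is only a bijection; continuity is not assumed. The second problem is to describe $\f$ under one of the conditions
\begin{align}
\f(J^+(p))&=J^+(\f(p))&&\text{for all }p\in M,\label{att}\\
d'(\f(p),\f(q))&=d(p,q)&&\text{for all }p,q\in M.\label{dist}
\end{align}
As in Lorentzian geometry, a causality assumption is needed, since otherwise all attainable sets may equal $M$. A set is \emph{causally convex} if it contains every causal curve with endpoints in it. A structure is \emph{strongly causal} if each point has arbitrarily small causally convex open neighbourhoods. In this section both structures are strongly causal.

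\subsection{Attainable sets}

Write $p\ll q$ if $(p,q)$ is an interior point of the relation $\leq$ in $M\times M$, cf.\ \cite{MW}. By Lemma~\ref{lem:chain} and the implicit function theorem, arbitrarily close to any $q$ there are points $p\ll q$ and $r\gg q$. By (B), each of the conditions $p\ll q\leq r$ and $p\leq q\ll r$ implies $p\ll r$. If $p\ll q$, then the open set $I(p,q)=\{x\mid p\ll x\ll q\}$ is nonempty. By strong causality these sets form a base of the topology of $M$.

Call a causally convex open set $V$ \emph{small} if it has compact closure in a chart where system \eqref{sys} is defined. By (A), the relation $\leq$ is closed in $V\times V$. Moreover, $d$ is bounded on $V\times V$, and $\tau(p)<\tau(q)$ for distinct points $p\leq q$ of $V$.

\begin{proposition}\label{prop:homeo}
A bijection satisfying \eqref{att} or \eqref{dist} is a causal homeomorphism.
\end{proposition}
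\begin{proof}
Let $p\prec q$ mean $p\leq q$ in the case \eqref{att}, and $d(p,q)>0$ in the case \eqref{dist}. Then $\f$ and $\f^{-1}$ preserve $\prec$, and in both cases
\begin{equation}\label{rel}
p\ll q\ \Rightarrow\ p\prec q\ \Rightarrow\ p\leq q,\qquad\qquad p\leq q\prec r\ \Rightarrow\ p\prec r .
\end{equation}
For the first implication note that if $p\ll q$, then a short timelike arc ending at $q$ starts in $J^+(p)$.

a) \emph{Every nonempty open set contains a nonempty open set $O$ such that $\f(O)$ lies in a small set $V'$.} The manifold $M'$ is covered by countably many sets $\{x'\mid a'\prec x'\prec b'\}$, each lying in a small set. By Baire's theorem the preimage $D=\{x\mid a\prec x\prec b\}$ of one of them is dense in a nonempty open subset $O$ of the given set. For any $x\in O$ we can find $y,z\in D$ with $y\ll x\ll z$. Then $a\ll x\ll b$. So $O\subset D$.

b) \emph{The set $\f(O)$ has interior points.} We may assume that $O$ is small. Fix $q\in O$. It suffices to show that all points $r'\gg\f(q)$ close enough to $\f(q)$ belong to $\f(O)$. Otherwise there are points $r_j\notin O$ with $\f(q)\ll\f(r_j)$ and $\f(r_j)\to\f(q)$. By \eqref{rel}, $q\leq r_j$.

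Fix a closed coordinate ball in $O$ centred at $q$. A causal curve from $q$ to $r_j$ meets its boundary at a point $e_j$. Passing to a subsequence, $e_j\to e$. Then $q\leq e$ and $e\neq q$, so $\tau(e)>\tau(q)$. Choose $x,y\in O$ with
$$
x\ll e,\qquad q\ll y,\qquad \tau(x)>\tau(y).
$$
For large $j$ we have $x\ll e_j\leq r_j$, hence $\f(x)\leq\f(r_j)$. Since $\leq$ is closed in $V'\times V'$, we get $\f(x)\leq\f(q)\prec\f(y)$. By \eqref{rel}, $x\leq y$. This contradicts $\tau(x)>\tau(y)$.

c) \emph{The map $\f$ is a homeomorphism.} Let $p\ll q$. By a) and b), the image of $I(p,q)$ contains two points $x'\ll y'$. Then $\f(p)\leq x'\ll y'\leq\f(q)$, so $\f(p)\ll\f(q)$. The same holds for $\f^{-1}$. Thus $\f$ maps the base $\{I(p,q)\}$ of $M$ onto that of $M'$.

d) \emph{The map $\f$ is causal.} Consider a causal curve whose image $\g'$ lies in a small set $V'$. If $p\leq q$ are two of its points, take $q_j\gg q$ with $q_j\to q$. Then $\f(p)\ll\f(q_j)$, and in the limit $\f(p)\leq\f(q)$. So $\tau'$ is strictly increasing along $\g'$ and can be taken as a parameter. Join consecutive points of finer and finer partitions of $\g'$ by causal curves. These curves stay in $V'$, are uniformly Lipschitzian in $\tau'$, and converge uniformly to $\g'$. By (A), $\g'$ is causal. The same applies to $\f^{-1}$.
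\end{proof}

Proposition~\ref{prop:homeo} and Theorems~\ref{th:main}, \ref{th:mart} give the following.

\begin{theorem}\label{th:order}
Let $\f$ be a bijection between two strongly causal structures (of rank $2$, bracket-generating, $n\geq3$) that satisfies \eqref{att}. Then $\f$ is a homeomorphism, and all conclusions of Theorem~$\ref{th:main}$ hold. If $\Lambda$ and $\Lambda'$ are empty, or if both distributions are of Martinet type, then $\f$ is a smooth conformal diffeomorphism.
\end{theorem}

\subsection{Sub-Lorentzian distance}

\begin{theorem}\label{th:dist}
Let $\f$ be a bijection between two strongly causal structures (of rank $2$, bracket-generating, $n\geq3$) that satisfies \eqref{dist}. Then $\f$ is a smooth diffeomorphism, $\f_*\D=\D'$ and $\f^*g'=g$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:homeo} and Theorem~\ref{th:main}, the sets $\Omega$ and $\f(\Omega)$ have full measure, and $\f^*g'=\rho^2g$ on $\Omega$. Suppose $\rho>1$ somewhere. Take a small set $V\subset\Omega$ on which $\rho\geq c>1$, and points $p\ll q$ in $V$. Then $0<d(p,q)<\infty$ and $d'(\f(p),\f(q))\geq c\,d(p,q)$, contrary to \eqref{dist}. The same argument for $\f^{-1}$ shows that $\rho\equiv1$.

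It remains to prove that $\Omega=M$. By (D), it suffices to show that a light ray meeting $\Omega$ is contained in $\Omega$. For this we check that the part of the ray lying in $\Omega$ is closed in the ray. So let $q$ be a limit of points of $\Omega$ along, say, its $X$-line.

Lemma~\ref{lem:two} applies at $q$. Normalize the frames by
$$
Yv_1=Y'v_1'=1,\qquad g(X,Y)=g'(X',Y')=-1 .
$$
Take coordinates $(x,v)$ and $(x',v')$ with $X=\p_x$ and $X'=\p_{x'}$. On a box around $q$ we have $\f(x,v)=(F(x,v),v)$, where $F$ is continuous and increasing in $x$. On $\Omega$ the first normalization gives $\f_*Y=Y'$. The second one, together with $\rho=1$, then gives $\f_*X=X'$. Thus $\p_xF=1$ on $\Omega$.

By Fubini's theorem, for almost every $v$ both $\Omega$ and $\f(\Omega)$ have full measure on the corresponding lines. For such $v$ the function $F(\cdot,v)$ preserves lengths of intervals. By continuity $F(x,v)=x+b(v)$ in the whole box. The line through $q$ meets $\Omega$ inside the box, so $b$ is smooth near $v(q)$. Hence $q\in\Omega$.
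\end{proof}

\subsection{Flat Martinet structures}

Following \cite{sachkov}, let $M=\R^3$ and $\dot q=u_1X_1+u_2X_2$, where $X_1=\p_x$ and $X_2=\p_y+\frac{x^2}{2}\p_z$. Denote by $\mathcal M_1$ the structure with the future cone $u_2\geq|u_1|$, and by $\mathcal M_2$ the one with the future cone $u_1\geq|u_2|$.

Both structures are strongly causal. Indeed, $y$ or $x$, respectively, serves globally as the function $\tau$. So causal curves with both ends in a sufficiently small neighbourhood of a point stay close to this point. Their union is causally convex, and it is open by (B).

\begin{theorem}\label{th:flat}
The bijections of $\mathcal M_i$ onto itself that satisfy \eqref{att} are exactly the maps
\begin{equation}\label{aut}
(x,y,z)\mapsto(\varepsilon\alpha x,\ \alpha y+a,\ \alpha^3z+b),\qquad \varepsilon=\pm1,\quad a,b\in\R,
\end{equation}
where $\alpha>0$ for $i=1$ and $\varepsilon\alpha>0$ for $i=2$. No bijection of $\mathcal M_1$ onto $\mathcal M_2$ satisfies \eqref{att}.
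\end{theorem}
\begin{proof}
Let $\f:\mathcal M_i\to\mathcal M_j$ satisfy \eqref{att}. By Theorem~\ref{th:order} it is a conformal diffeomorphism. So it restricts to a diffeomorphism $(G,K)$ of the plane $\Pi=\{x=0\}$.

In both structures the light rays are the integral curves of $X_2\pm X_1$. The two rays through $(x,y,z)$ meet $\Pi$ at the points $(y\mp x,\ z\mp x^3/6)$. The pairs of points obtained in this way are those whose difference has the form $(s,s^3/24)$. Since $\f$ preserves such pairs,
$$
K\Bigl(y+s,z+\frac{s^3}{24}\Bigr)-K(y,z)=\frac1{24}\Bigl(G\Bigl(y+s,z+\frac{s^3}{24}\Bigr)-G(y,z)\Bigr)^3 .
$$
The terms of order $s$ give $K_y=0$, and those of order $s^3$ give $K_z=G_y^3$. Hence $G=\alpha(z)y+\beta(z)$. The left-hand side does not depend on $y$, so $\alpha$ is a constant. Then $K=\alpha^3z+b$ with $\alpha\neq0$, and the equation shows that $\beta$ is constant.

The map $\f$ either preserves or interchanges the two families of rays, and a point is determined by its two rays. This gives \eqref{aut}. Conversely, the map \eqref{aut} sends $X_1$ to $\varepsilon\alpha X_1$ and $X_2$ to $\alpha X_2$. It preserves the future cone exactly under the stated sign conditions, and it never maps one of the two cones onto the other.
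\end{proof}

Thus the reflection, dilations and translations used in \cite{sachkov} generate all bijections that preserve the attainable sets of $\mathcal M_1$.

\section{Conclusion}\label{sec:concl}

A structure of rank 2 has the same future cone as the Minkowski plane. For bracket-generating distributions in dimension $n\geq3$, causal maps nevertheless behave differently from those of the plane:
\begin{itemize}
\item causal curves determine the smooth and conformal structure away from the light rays contained in the Martinet sets,
\item along these rays the smooth structure can be lost, but this does not happen between distributions of Martinet type,
\item for strongly causal structures, attainable sets carry the same information as causal curves, and the distance determines the structure completely.
\end{itemize}

In \cite{sachkov} the optimal synthesis depends strongly on whether the horizontal curves in the Martinet surface are timelike or spacelike. For the inverse problem these two cases behave alike, and only lightlike curves in the Martinet set can cause a loss of smoothness.

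\end{document}
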